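\documentclass[twoside]{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The $(\underline{s},\overline{s},S)$ maintenance policy under shocks and progressive deterioration: counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a system worn down by compound Poisson shocks and a state dependent drift, which can be repaired at a fixed plus a variable cost. The main theorem of Junca (arXiv:1409.5376) states that an $(\underline{s},\overline{s},S)$ policy is always optimal in this model. We show that this is false, even with constant drift, uniform shocks, and affine benefit and cost. Under the original hypotheses we give a short proof of a corrected statement: a policy with finitely many repair targets is optimal, and the proposed $(\underline{s},\overline{s},S)$ policy is optimal exactly when the intervention set is empty or an interval. For a continuously differentiable cost, we recover the original conclusion under an additional monotonicity or concavity condition on the data.
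\end{abstract}

\section{Introduction}

A structure in service loses capacity in two ways: gradually, through wear or corrosion, and abruptly, through events such as earthquakes. Models that combine both mechanisms are studied in \cite{Klutke,San11}. If the structure is monitored at all times, the choice of when to repair it and by how much is an impulse control problem. Junca and Sanchez-Silva \cite{JS} treated this problem for shocks alone, and Junca \cite{Junca} added progressive deterioration.

In related inventory models an $(s,S)$ policy is optimal under suitable conditions on the costs, see \cite{BLS,BJ}. Theorem 5.1 of \cite{Junca} asserts an analogue for maintenance, for every continuous increasing benefit and cost: it is optimal to restore the system to a level $S$ whenever its state lies in an interval $[\underline{s},\overline{s}]$, and to leave it alone otherwise. On the other hand, policies with several bands are known to arise in inventory and dividend problems \cite{Boylan,Azcue,APP}.

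Our aim was a simpler proof of that theorem. \emph{No proof at full strength exists, because the theorem is false as stated.} We give an example with affine benefit and cost in which no choice of the three levels is optimal (Theorem \ref{affine}). We also show that any non-empty compact set of states below the maximum level can be the intervention set (Proposition \ref{anyset}). We then have two positive results. Theorem \ref{main} describes an optimal policy under exactly the hypotheses of \cite{Junca}, and says when it is the $(\underline{s},\overline{s},S)$ policy. Theorem \ref{sufficient} obtains the conclusion of \cite{Junca}, for every positive fixed cost, when the variable cost is $C^1$ and an explicit function of the data is non-decreasing or, for smooth shock distributions, sufficiently concave.

No result of \cite{Junca} is used. Between shocks the state moves in one direction, so the Hamilton-Jacobi-Bellman (HJB) equation says that one continuous function is the running maximum of another. We solve this equation by iteration and then verify the solution. These two steps replace the pathwise proof of continuity, the dynamic programming principle and the viscosity theory of \cite{Junca}. The tools are classical. We iterate a form of the single-jump-or-intervention operator of Costa and Davis \cite{CD}, see also \cite{SDG}. The convexity argument for its convergence is due to Hanouzet and Joly \cite{HJ}. The verification argument is standard, and appears in \cite{JS} for the model without drift. Absorbing the variable cost into the running reward and then using unimodality is an idea from inventory theory \cite{Veinott,Zheng}. We know of no earlier counterexample to the theorem, nor of an earlier correction.

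Sections \ref{dynamics} and \ref{impulse} recall the model. Section \ref{hjb} solves the HJB equation, and Section \ref{policy} derives the structure of the optimal policy. The counterexamples are in Section \ref{examples}, where we also locate the gap in the original argument. Section \ref{future} lists what is left open.

\section{System dynamics}\label{dynamics}

The system operates at levels in $[m,M]$ and fails for good when its level drops below $m$. Without maintenance, the level starting from $r$ is
$$R_t=r-\int_0^tc(R_s)ds-\sum_{j=1}^{N_t}S_j.$$
Here $c$ is positive, non-increasing and Lipschitz, and $N$ is a Poisson process with intensity $\lambda>0$ and jump times $T_j$. The shock sizes $S_j$ are independent of each other and of $N$, with common distribution $F$ on $[0,\infty)$. In \cite{Junca} the support of $F$ must contain $[0,M-m]$. Our counterexamples satisfy this, and our positive results do not need it.

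We write $\phi_t(r)$ for the level at time $t$ if no shock has occurred. It is non-decreasing in $r$ and reaches $m$ at time $\theta(r)=\int_m^rdx/c(x)$. Note that $\theta(\phi_t(r))=\theta(r)-t$.

\section{Impulse control}\label{impulse}

We use the completed filtration generated by the shocks.

\begin{definition}
A \emph{policy} $\nu=\{(\tau_i,\zeta_i)\}$ consists of stopping times $\tau_1\leq\tau_2\leq\cdots$ with values in $[0,\infty]$ and $\tau_i\to\infty$ a.s., and of amounts $\zeta_i\geq0$ known at time $\tau_i$, such that no repair takes the process
$$R^\nu_t=r-\int_0^tc(R^\nu_s)ds-\sum_{j=1}^{N_t}S_j+\sum_{\tau_i<t}\zeta_i$$
above $M$. The process is stopped at $\tau^\nu=\inf\{t\geq0:R^\nu_t<m\}$.
\end{definition}

At level $r$ the system yields a benefit at rate $G(r)\geq0$, and a repair of size $\zeta$ costs $C(r,\zeta)=H(r+\zeta)-H(r)+k$. The functions $G$ and $H$ are continuous and increasing, and $k>0$. (Non-decreasing is enough for our positive results, while the counterexamples are strictly increasing.) Simultaneous repairs are carried out in order, each charged from the level left by the previous one. For a discount rate $\delta>0$, let
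$$J(r,\nu)=\mathbb{E}_r\Big[\int_0^{\tau^\nu}e^{-\delta t}G(R^\nu_t)dt-\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}C(R^\nu_{\tau_i},\zeta_i)\Big],\qquad V(r)=\sup_\nu J(r,\nu).$$
As in \cite{Junca}, a policy is \emph{optimal} if $J(r,\nu)=V(r)$ for all $r\in[m,M]$.

Let $\mathcal{C}$ be the set of continuous, non-negative, non-decreasing functions on $[m,M]$, extended by $0$ below $m$. Put $q=\delta+\lambda$ and, for $f\in\mathcal{C}$,
$$f*F(r)=\int_{[0,\infty)}f(r-s)dF(s),\qquad\mathcal{G}f=G+\lambda f*F,$$
$$\mathcal{M}f(r)=\max_{r\leq y\leq M}\{f(y)-H(y)\}+H(r)-k.$$
The function $\mathcal{G}f$ is bounded, non-negative and non-decreasing. The function $\mathcal{M}f$ is continuous and non-decreasing, since
$$\mathcal{M}f(r)=\max_{m\leq y\leq M}\{f(y\vee r)-(H(y)-H(r))^+\}-k.$$
In this notation the HJB equation reads
\begin{equation}\label{eqhjb}
\min\{cf'+qf-\mathcal{G}f,\ f-\mathcal{M}f\}=0.
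\end{equation}

\section{Solution of the HJB equation}\label{hjb}

The derivative of a monotone function is a measure, and we interpret \eqref{eqhjb} accordingly. For $f\in\mathcal{C}$ define a closed set and an atomless signed measure on $[m,M]$ by
$$I_f=\{f=\mathcal{M}f\},\qquad\mu_f=df+\frac{qf-\mathcal{G}f}{c}\,dr.$$

\begin{definition}\label{defsol}
A function $v\in\mathcal{C}$ is a \emph{solution} of \eqref{eqhjb} if
\begin{enumerate}
\item[(i)] $v\geq\mathcal{M}v$;
\item[(ii)] $\mu_v$ is non-negative and vanishes outside $I_v$;
\item[(iii)] $m\in I_v$ or $v(m)=0$.
\end{enumerate}
\end{definition}

With the integrating factor $\Lambda=e^{q\theta}$ and $P_f(r)=\int_m^r\Lambda(x)\mathcal{G}f(x)\,dx/c(x)$, we have
\begin{equation}\label{factor}
d(\Lambda f-P_f)=\Lambda\,\mu_f.
\end{equation}

\begin{proposition}\label{exist}
Equation \eqref{eqhjb} has a solution.
\end{proposition}

\begin{proof}
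For $f\in\mathcal{C}$ let
\begin{equation}\label{defT}
\mathcal{T}f(r)=\max_{0\leq t\leq\theta(r)}\Big\{\int_0^te^{-qs}\mathcal{G}f(\phi_s(r))ds+e^{-qt}(\mathcal{M}f)^+(\phi_t(r))\Big\}.
\end{equation}
The substitution $x=\phi_t(r)$ turns this into
\begin{equation}\label{runmax}
\Lambda(r)\mathcal{T}f(r)-P_f(r)=\max_{m\leq x\leq r}\big\{\Lambda(x)(\mathcal{M}f)^+(x)-P_f(x)\big\}.
\end{equation}
So $\mathcal{T}f$ is non-negative and non-decreasing by \eqref{defT}, and continuous by \eqref{runmax}. Formula \eqref{defT} also shows that $\mathcal{T}:\mathcal{C}\to\mathcal{C}$ is order preserving, convex and $1$-Lipschitz in the uniform norm.

Take the constant $B=(G(M)+qk)/\delta$ and $\rho=1-k/B\in(0,1)$. Then $\mathcal{M}B=\rho B$ and $\mathcal{G}B\leq q\rho B$, so $\mathcal{T}B\leq\rho B$. Hence the iterates $f_n=\mathcal{T}^n0$ increase and stay below $B$. We claim that
$$f_{n+1}\leq(1-\rho^n)f_n+\rho^nB.$$
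This is clear for $n=0$. If it holds for $n$, applying $\mathcal{T}$ gives
$$f_{n+2}\leq(1-\rho^n)f_{n+1}+\rho^{n+1}B\leq(1-\rho^{n+1})f_{n+1}+\rho^{n+1}B.$$
Thus $0\leq f_{n+1}-f_n\leq\rho^nB$, and $f_n$ converges uniformly to some $v\in\mathcal{C}$ with $\mathcal{T}v=v$.

The running maximum of a continuous function dominates it, starts at the same value, and grows only where the two agree. By \eqref{runmax} and \eqref{factor}, it follows that $v\geq(\mathcal{M}v)^+$ with equality at $m$, and that $\mu_v$ is non-negative and vanishes outside $I_v\cup\{v=0\}$. The set $\{v=0\}$ is empty or an interval, and on it $\mu_v=-\mathcal{G}v\,dr/c\leq0$. So $\mu_v$ vanishes there too.
\end{proof}

\subsection{Uniqueness}

Given a solution $v$, let $\hat S(r)$ be the smallest maximizer of $v-H$ on $[r,M]$. Then
\begin{equation}\label{const}
\hat S(x)=\hat S(r)\quad\text{for }r\leq x\leq\hat S(r),
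\end{equation}
so $\hat S$ is non-decreasing. The uniformly continuous function $v-\mathcal{M}v$ equals $k$ at each $\hat S(r)$ and $0$ on $I_v$. Hence there is $\eta>0$ with
\begin{equation}\label{gap}
|\hat S(r)-x|\geq\eta\quad\text{for all }r\in[m,M],\ x\in I_v.
\end{equation}
Let $\hat\nu$ be the rule that waits until the level $x$ is in the closed set $I_v$, raises it to $\hat S(x)$, and starts again. By \eqref{gap}, consecutive repairs are separated by a shock or by at least $\eta/c(m)$ units of time. So $\hat\nu$ is a policy.

\begin{proposition}\label{verif}
Every solution $v$ of \eqref{eqhjb} satisfies $v=V=J(\cdot,\hat\nu)$.
\end{proposition}

\begin{proof}
Fix $r$ and a policy $\nu$, and write $R=R^\nu$ and $\sigma=n\wedge\tau^\nu$. Between shocks and repairs $dR_t=-c(R_t)dt$, so $\mu_v\geq0$ gives
\begin{equation}\label{drift}
d\big(e^{-\delta t}v(R_t)\big)\leq-e^{-\delta t}\big(G+\lambda(v*F-v)\big)(R_t)\,dt,
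\end{equation}
with equality while $R_t\notin I_v$. At a repair of size $\zeta$ from level $x$, $v\geq\mathcal{M}v$ gives
\begin{equation}\label{repair}
v(x+\zeta)-v(x)\leq C(x,\zeta),
\end{equation}
with equality for the repairs of $\hat\nu$. Adding these increments and those at the shocks, we get
\begin{equation}\label{path}
\int_0^\sigma e^{-\delta t}G(R_t)dt-\sum_{\tau_i<\sigma}e^{-\delta\tau_i}C(R_{\tau_i},\zeta_i)+e^{-\delta\sigma}v(R_\sigma)\leq v(r)+X,
\end{equation}
where
$$X=\sum_jh(T_j,S_j)-\lambda\int_0^\infty\!\!\int h(t,s)\,dF(s)\,dt$$
and $h(t,s)=1_{\{t\leq\sigma\}}e^{-\delta t}\big(v(R_{t-}-s)-v(R_{t-})\big)$. The compensation formula for marked Poisson processes \cite[Chapter VIII]{Bremaud} states that $\mathbb{E}X=0$ whenever $h$ is predictable, bounded, and zero after a fixed time, as it is here. Take expectations in \eqref{path}, use $v\geq0$ and let $n\to\infty$. Monotone convergence yields $J(r,\nu)\leq v(r)$.

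For $\nu=\hat\nu$, \eqref{path} is an equality. At the failure time the level is either below $m$, or equal to $m$ with $m\notin I_v$, and $v$ vanishes in both cases. So $e^{-\delta\sigma}v(R_\sigma)\leq e^{-\delta n}v(M)\to0$, and $J(r,\hat\nu)=v(r)$.
\end{proof}

\section{Optimal policy structure}\label{policy}

By Propositions \ref{exist} and \ref{verif}, $V$ is the unique solution of \eqref{eqhjb}. From now on $\hat S$ and $\hat\nu$ refer to $v=V$, and we write $I=I_V$ and $W=V-H$.

A \emph{single-band policy} is given by a closed interval $D$, possibly empty, and a level $z\leq M$ above $D$. It raises the system to $z$ whenever the level is in $D$, and does nothing otherwise. The $(\underline{s},\overline{s},S)$ policy $\nu^*$ of \cite{Junca} is the one with $D=[\underline{s},\overline{s}]$ and $z=S$, where
$$\underline{s}=\min I,\qquad\overline{s}=\max I,\qquad S=\hat S(\overline{s}).$$
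If $I$ is empty, we take $\nu^*$ to be the policy that never repairs.

\begin{lemma}\label{necessary}
If a single-band policy with interval $D$ is optimal, then
\begin{enumerate}
\item[(i)] $D\subset I$, and $W$ is constant on $D$;
\item[(ii)] $\mu_V$ vanishes outside $D$;
\item[(iii)] $m\in D$ or $V(m)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The profit of the policy is $V$. For $r\in D$ this gives $V(r)=V(z)-H(z)+H(r)-k\leq\mathcal{M}V(r)$, which proves (i). Next let $[x,r]$ be disjoint from $D$, and put $t=\theta(r)-\theta(x)$. The Markov property at $t\wedge T_1$ gives
$$V(r)=\int_0^te^{-qs}\mathcal{G}V(\phi_s(r))ds+e^{-qt}V(x).$$
This says that $\Lambda V-P_V$ has the same value at $x$ and $r$, so (ii) follows from \eqref{factor} and $\mu_V\geq0$. Finally, if $m\notin D$, a system started at $m$ fails at once.
\end{proof}

The following statement replaces Theorem 5.1 of \cite{Junca}, under the same hypotheses.

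\begin{theorem}\label{main}
The policy $\hat\nu$ is optimal, and its set of targets $\hat S(I)$ is finite. The $(\underline{s},\overline{s},S)$ policy $\nu^*$ is optimal if and only if $I$ is empty or an interval.
\end{theorem}

\begin{proof}
Optimality of $\hat\nu$ is Proposition \ref{verif}. If $r<r'$ are points of $I$ with different targets, then $r'>\hat S(r)$ by \eqref{const}, so $\hat S(r')\geq\hat S(r)+\eta$ by \eqref{gap}. Hence $\hat S(I)$ is finite.

If $I$ is empty, then $\nu^*=\hat\nu$. If $I=[\underline{s},\overline{s}]$, then $\hat S(\underline{s})>\overline{s}$, because targets lie outside $I$. By \eqref{const}, $\hat S=S$ on $I$, and again $\nu^*=\hat\nu$. Conversely, if $I$ is not empty and $\nu^*$ is optimal, then $[\underline{s},\overline{s}]\subset I$ by Lemma \ref{necessary}(i).
\end{proof}

We now give conditions on the data that rule out gaps in $I$. Call a function $\Psi$ \emph{unimodal} if there are no $r_1<r_2<r_3$ with $\Psi(r_2)<\min\{\Psi(r_1),\Psi(r_3)\}$.

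\begin{theorem}\label{sufficient}
Let $H\in C^1[m,M]$ and $\Gamma=G-cH'-qH$. If $\Psi=\Gamma+\lambda V*F$ is unimodal, then $\nu^*$ is optimal. This is the case, for every $k>0$, under either of the following conditions:
\begin{enumerate}
\item[(a)] $\Gamma$ is non-decreasing;
\item[(b)] $F$ has a density that is $L_F$-Lipschitz on $\mathbb{R}$, and $\Gamma(r)+\frac{\lambda L_FG(M)}{2\delta}r^2$ is concave.
\end{enumerate}
Under (a), $S=M$ whenever $I$ is not empty.
\end{theorem}

\begin{proof}
We have $\mu_V=dW+(qW-\Psi)dr/c$, so $q\,d(\Lambda W)=\Psi\,d\Lambda+q\Lambda\mu_V$. Integrating over $[x,y]$ and rearranging,
\begin{equation}\label{average}
q\Lambda(x)\big(W(y)-W(x)\big)\geq\int_x^y\big(\Psi(r)-qW(y)\big)d\Lambda(r),
\end{equation}
with equality if $(x,y)\cap I=\emptyset$. Such an interval therefore contains a point where $\Psi>qW(y)$ if $W(y)>W(x)$, and a point where $\Psi<qW(y)$ if $W(y)<W(x)$.

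Suppose that $\nu^*$ is not optimal. By Theorem \ref{main} there are $a<b$ in $I$ with $(a,b)\cap I=\emptyset$. Let $\overline{W}(r)=\max_{[r,M]}W$, so that $W\geq\overline{W}-k$ with equality exactly on $I$. For a fixed $x$ with $a<x<\min\{b,\hat S(a)\}$,
$$W(x)>\overline{W}(x)-k=\overline{W}(a)-k=W(a)\geq\overline{W}(b)-k=W(b).$$
Let $b'$ be the largest point of $I$ below $\hat S(b)$. Then $W(b')=W(b)=W(\hat S(b))-k$. The intervals $(a,x)$, $(x,b)$ and $(b',\hat S(b))$ avoid $I$, so they contain points $r_1<r_2<r_3$ with
$$\Psi(r_1)>qW(b),\qquad\Psi(r_2)<qW(b),\qquad\Psi(r_3)>qW(b).$$
Thus $\Psi$ is not unimodal.

Under (a), $\Psi$ is non-decreasing because $V*F$ is. If $I$ is not empty, then $\Psi>qW(S)\geq qW(M)$ at some point of $(\overline{s},S)$, and hence on $[S,M]$. If $S<M$, \eqref{average} would give $W(M)>W(S)$, contrary to the definition of $S$.

Under (b), write $V*F(r)=\int_{[m,M]}F(r-y)dV(y)$, where $dV$ now includes an atom $V(m)$ at $m$. This measure has mass $V(M)\leq G(M)/\delta$, and each function $r\mapsto F(r-y)-L_Fr^2/2$ is concave. So $\Psi$ is concave.
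\end{proof}

For instance, (a) holds for every $c$ and $F$ if $H$ is $C^1$ and concave and $G-qH$ is non-decreasing, since $cH'$ is then non-increasing.

\section{Counterexamples}\label{examples}

Throughout this section
$$[m,M]=[0,1],\qquad c\equiv1,\qquad\lambda=1,\qquad\delta=\tfrac12,\qquad F\text{ is uniform on }[0,1],$$
so that
\begin{equation}\label{muex}
\mu_f=df+\Big(\tfrac32f(r)-G(r)-\int_0^rf\Big)dr.
\end{equation}
Both examples satisfy all the hypotheses of \cite{Junca}.

\begin{theorem}\label{affine}
Let $G(r)=6+r$, $H(r)=3r$ and $0<k\leq1/200$. Then no single-band policy is optimal. In particular, Theorem 5.1 of \cite{Junca} is false.
\end{theorem}

\begin{proof}
A repair from $0$ to $\frac12$ costs $\frac32+k<2$. Before the first shock or failure it earns at least $6\int_0^{1/2}e^{-3t/2}dt=4(1-e^{-3/4})>2$ on average. So $V(0)>0$, and therefore $0\in I$. Put $U=W-V(0)$ and $\epsilon=2-V(0)$. Then $U(0)=0$, $\max U=k$, and \eqref{muex} becomes
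\begin{equation}\label{muU}
\mu_V=dU+\Big(\tfrac32U(r)-g(r)-\int_0^rU\Big)dr,\qquad g(r)=\epsilon\big(\tfrac32-r\big)-\tfrac32r(1-r).
\end{equation}
The maximum of $U$ is attained at $y=\hat S(0)>0$, which is outside $I$. Near $y$ we have $\mu_V=0$, so the left derivative of $U$ exists and satisfies
$$0\leq U'(y)=g(y)+\int_0^yU-\tfrac32k\leq g(y)-\tfrac12k.$$
Thus $g(y)>0$, which forces $\epsilon>0$.

Suppose that a single-band policy is optimal. By Lemma \ref{necessary}, its interval has the form $D=[0,b]$ and $U=0$ on $D$. There $\mu_V=-g\,dr$. Since $\mu_V\geq0$ and $g(0)>0$, we must have $b=0$. Lemma \ref{necessary}(ii) now gives $\mu_V=0$ on $[0,1]$, and differentiating in \eqref{muU},
$$U''+\tfrac32U'-U=3r-\tfrac32-\epsilon,\qquad U(0)=0,\qquad U'(0)=\tfrac32\epsilon.$$
The solution is
$$U(r)=\tfrac{18}5e^{r/2}-\tfrac35e^{-2r}-3r-3+\epsilon\big(1-\tfrac15e^{r/2}-\tfrac45e^{-2r}\big).$$
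With $\alpha=e^{0.5}-e^{0.45}=0.0804\ldots$ and $\beta=e^{-1.8}-e^{-2}=0.0299\ldots$, we find
$$U(1)-U(0.9)=\frac{18\alpha+3\beta}{5}-\frac3{10}+\epsilon\,\frac{4\beta-\alpha}{5}>0.007>k.$$
This contradicts $V(0.9)\geq\mathcal{M}V(0.9)$.
\end{proof}

The set $I$ is always compact, and it omits $M$ because $\mathcal{M}V(M)=V(M)-k$. The next result shows that the hypotheses of \cite{Junca} impose no other restriction on it. Taking $0\notin K$, it also shows that the failure does not depend on a positive benefit at $m$, or on repairs made exactly at $m$.

\begin{proposition}\label{anyset}
For every non-empty compact set $K\subset[0,1)$ there are $k>0$ and continuous, strictly increasing $G$ and $H$ with $G(0)=0$ such that $I=K$. If $K$ is the union of two disjoint closed intervals of positive length, no single-band policy is optimal for these data.
\end{proposition}

\begin{proof}
Let $\psi(r)=\operatorname{dist}(r,\mathbb{R}\setminus K)$ and $u(r)=\frac12\min_{x\in K}|r^2-x^2|$, and set
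$$k=u(1),\qquad H(r)=r^2-\min\{k,u(r)\},\qquad G(r)=2r+\tfrac32r^2-\tfrac13r^3-\psi(r).$$
Since $\psi$ is $1$-Lipschitz with $\psi(0)=0$, $G$ is strictly increasing and $G(0)=0$. Since $u$ is a $\frac12$-Lipschitz function of $r^2$, $H$ is strictly increasing.

Take $v(r)=r^2$. Then $v-H=\min\{k,u\}$ attains its maximum $k$ at $1$, so $\mathcal{M}v=H\leq v$ and $I_v=K$. By \eqref{muex}, $\mu_v=\psi\,dr$, which is non-negative and vanishes outside $K$. Also $v(0)=0$. Thus $v$ is a solution, and Proposition \ref{verif} gives $V=v$ and $I=K$.

By Lemma \ref{necessary}, the interval of an optimal single-band policy lies in $K$ and contains $\{\psi>0\}$, which is the interior of $K$. For a union of two disjoint closed intervals of positive length this is impossible.
\end{proof}

\begin{remark}
The argument in \cite{Junca} begins by passing from $J(\cdot,\nu^*)=V$ on $[m,\underline{s})$ to equality at $\underline{s}$, on the grounds that both functions are continuous. But $J(\cdot,\nu^*)$ can jump at $\underline{s}$. In Proposition \ref{anyset}, take two intervals as above with $0\notin K$, so that $S=1$. Starting from $\underline{s}$, the policy $\nu^*$ repairs to $1$. With positive probability the first shock then lands between the two intervals, where $\nu^*$ makes a repair for which \eqref{repair} is strict. Hence $J(\underline{s},\nu^*)<V(\underline{s})$.
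\end{remark}

\section{Conclusions and future work}\label{future}

Continuity and monotonicity of the benefit and the cost, together with a positive fixed cost, guarantee an optimal maintenance policy with finitely many targets. They do not guarantee an optimal $(\underline{s},\overline{s},S)$ policy. That conclusion needs a further assumption, such as those of Theorem \ref{sufficient}.

We do not claim that those assumptions are necessary, and we have not decided whether $I$ is an interval in the numerical examples of \cite{Junca}. It would be useful to have sharper conditions that exploit the shape of the shock density. The case $k=0$ is also left open, since both the iteration and the construction of $\hat\nu$ use $k>0$.

\end{document}
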